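# The Vector Proximal Gradient Method Can Converge to a Noncomputable Point on a Convex Quadratic Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal gradient method with the vectorial Beck–Teboulle line-search converges to a weakly efficient solution of a convex vector optimization problem with compact level sets. In this paper, it is shown that this theorem has no effective version. We construct one unconstrained problem whose objective is a cone-convex quadratic map with rational coefficients, ordered by a product of three-dimensional Lorentz cones, together with an open set of starting points. For every rational starting point in this set and all rational line-search parameters, the limit of the iterates is not computable: approximating it is equivalent to solving the halting problem. From every point of the set, the iterates and the objective values converge more slowly than every computable rate. The example also shows that the $o(k^{-2})$ bound on the smallest optimality measure of the first $k$ iterations, valid for Lipschitz Jacobians, cannot be improved by a computable factor. The proof makes the method run a counter machine.

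**2010 Mathematics Subject Classification:** 90C29, 90C25, 65K05, 03D78

**Keywords:** Computability, Full convergence, Lower bounds, Proximal gradient method, Vector optimization.

## 1 Introduction

Let $\mathcal K\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. We consider the problem

$$\min{}_{\mathcal K}\ F(x):=G(x)+H(x)\qquad\text{subject to}\quad x\in\mathbb R^n, \tag{1}$$

where $G$ and $H$ are $\mathcal K$-convex, $G$ is continuously differentiable, and $H$ may be nonsmooth. A point is *weakly efficient* if no other point improves $F$ by an element of $\operatorname{int}(\mathcal K)$.

Steepest descent was extended to multiobjective problems in [9] and to general cones in [12]. A multiobjective proximal gradient method was proposed in [20]. Bello-Cruz, Melo and Serra [3] introduced the vector proximal gradient method (VPGM), which uses a vectorial form of the line-search in [2]. Under a standard assumption, satisfied when the level sets are compact, they proved that the whole sequence converges to a weakly efficient solution. They also proved that the optimal value $\theta_k$ of the subproblem satisfies $|\theta_k|\le\varepsilon$ within $\mathcal O(1/\varepsilon)$ iterations. For multiobjective problems, rates for merit functions and stationarity measures are given in [10, 15, 21]. In particular, [15] obtains the order $\varepsilon^{-1/2}$ for a related method on convex problems with Lipschitz gradients. Linear convergence of the iterates is known under strong $\mathcal K$-convexity [8].

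In scalar convex optimization, a convergence theorem for the iterates becomes quantitative once the data are semialgebraic [1, 4]. Without such structure, many pathologies occur [5]. In particular, a Fejér monotone iteration of a computable map may have no computable rate of convergence [17]; see also [13]. Examples of that kind go back to Specker [19], and they write an infinite enumeration into the definition of the map. It is therefore natural to ask whether the convergence theorem of [3] becomes effective for semialgebraic data, or at least for quadratic data.

The main goal of this paper is to show that it does not. We take $H=0$ and let $\mathcal K$ be a finite product of three-dimensional Lorentz cones. We construct a $\mathcal K$-convex quadratic map $G$, with rational coefficients and compact level sets, and a nonempty open set $\mathcal U$ with the following properties (Theorem 4.3).

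- If the starting point $x^0\in\mathcal U$ and the line-search parameters are rational, then the limit of the VPGM decides the halting problem. No algorithm approximates this limit to arbitrary accuracy, although each iterate can be computed exactly.
- For every $x^0\in\mathcal U$, the distance to the limit eventually exceeds every computable rate. The same holds for the objective values.
- For every $x^0\in\mathcal U$, the quantity $k^2\min_{j\le k}|\theta_j|$ tends to zero but is not bounded by a multiple of any computable rate.

Proposition 4.4 shows that the first and third statements are the worst possible, and that the first two cannot occur for scalar semialgebraic problems. To our knowledge, no convex semialgebraic problem on which a descent method has a noncomputable limit has appeared in the literature. We make no claim about polyhedral cones.

That dynamical systems can simulate machines is well known [6, 11, 16], and so is the computational power of online gradient descent with changing losses [7]. We borrow the two-phase clock of Branicky [6]. The difficulty here is that a single convex objective must decrease at every step, and that the iterates must converge. Two ideas overcome it. First, a $2\times2$ quadratic block turns the proximal subproblem into an inexact Euler step for a prescribed piecewise quadratic vector field. Second, the simulation runs at a spatial scale that is exponentially small in the current counters of the machine. The total movement and the total error are then finite, but the iterates make a comparatively large move whenever the counters become small again.

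**Organization of the paper.** Section 2 recalls the method and constructs the machine. Section 3 computes the proximal step for a family of quadratic problems. Section 4 carries out the simulation and contains the main result. Section 5 collects some final remarks.

## 2 Notation and Basic Results

We write $y\preceq y'$ if $y'-y\in\mathcal K$. As in [3], $C$ is a compact set of unit vectors generating the dual cone of $\mathcal K$, and $\zeta$ satisfies $0<\delta_1\le\langle\zeta,w\rangle\le1$ for all $w\in C$. The function $H$ is proper, and $\langle H(\cdot),w\rangle$ is lower semicontinuous for every $w\in C$. For $\alpha>0$, let $p(x,\alpha)$ be the solution of

$$\min_{x'}\ \max_{w\in C}\langle J_G(x)(x'-x)+H(x')-H(x),w\rangle+\frac1{2\alpha}\|x'-x\|^2. \tag{2}$$

The VPGM has parameters $\sigma>0$ and $\eta\in(0,1)$. It stops if $x=x^k$ is weakly efficient. Otherwise, $\alpha_k$ is the first $\alpha\in\{\sigma,\sigma\eta,\sigma\eta^2,\dots\}$ such that

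$$G(p(x,\alpha))-G(x)\preceq J_G(x)(p(x,\alpha)-x)+\frac1{2\alpha}\|p(x,\alpha)-x\|^2\zeta, \tag{3}$$

and $x^{k+1}=p(x^k,\alpha_k)$. The corresponding optimal value of (2) is $\theta_k\le0$. If $J_G$ is $L$-Lipschitz, then (3) holds for $\alpha\le\delta_1/L$, and hence

$$\alpha_k\ge\underline\alpha:=\min\{\sigma,\eta\delta_1/L\}. \tag{4}$$

**Lemma 2.1** ([3, (31), Proposition 4.1, Theorem 4.2]) *Let the VPGM generate an infinite sequence. For all $k$, $w\in C$ and $x\in\operatorname{dom}(F)$,*

$$|\theta_k|\le\langle F(x^k)-F(x^{k+1}),w\rangle,$$

$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+2\alpha_k\max_{w'\in C}\langle F(x)-F(x^{k+1}),w'\rangle .$$

*If $\Omega:=\{x\mid F(x)\preceq F(x^k)\ \forall k\}$ is nonempty, then $\{x^k\}$ converges to a weakly efficient solution.*

A point is *computable* if an algorithm returns, for each $j$, a rational point within $2^{-j}$ of it. A *computable rate* is a computable nonincreasing sequence $\{\rho_k\}$ of positive rational numbers that tends to zero. For example, the reciprocal of any fixed iterate of the logarithm is eventually bounded by a computable rate.

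Suppose that $G,H,C,\zeta$ are semialgebraic over $\mathbb Q$ and that $x^0,\sigma,\eta$ are rational. Then (2) and (3) are first-order conditions over the reals. By Tarski's decision procedure [22], the iterates have algebraic coordinates and can be computed exactly.

A *counter machine* has states $1,\dots,n_q$ and $\nu$ counters. A *configuration* is a pair $(q,c)$ with $q$ a state and $c\in\mathbb N^\nu$, and we put $|c|:=\sum_ic_i$. Its *situation* is the pair $(q,\{i\mid c_i=0\})$. The situation determines the next state and an increment $\Delta\in\{-1,0,1\}^\nu$, which never decreases a zero counter. Every partial computable function $\Phi$ is computed by such a machine, which passes from the counters $(l,0,\dots,0)$ to $(\Phi(l),0,\dots,0)$ whenever $\Phi(l)$ is defined [14].

Fix a standard numbering of programs, and encode the halting problem by

$$\mathcal H:=\{0\}\cup\{2^e3^j\mid\text{program }e\text{ halts on input }j\}.$$

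**Lemma 2.2** *There is a counter machine whose run $\{(q^s,c^s)\}_{s\in\mathbb N}$ from $(1,0)$ is infinite and has the following properties:*

(i) *no configuration occurs twice;*

(ii) *the configuration $(1,(l,0,\dots,0))$ occurs if and only if $l\in\mathcal H$;*

(iii) *for every computable rate $\{\rho_k\}$ and every $\lambda>0$, we have $\rho_k^{-1}\max_{s\ge k}e^{-\lambda|c^s|}\to\infty$.*

**Proof.** Let $l_0=0,l_1,l_2,\dots$ be a computable enumeration of $\mathcal H$ without repetitions. The map $l_i\mapsto l_{i+1}$ is partial computable, since $i$ can be found by search. Take a machine that computes it, and add a new state $1$ that jumps to its initial state. Let the machine go to state $1$ instead of stopping.

The run is in state $1$ exactly at times $s_0<s_1<\cdots$, and its counters at time $s_i\ge i$ are $(l_i,0,\dots,0)$. This gives (ii). A repeated configuration would make the run eventually periodic, so (i) holds. In particular, $|c^s|\to\infty$, and the maximum in (iii) is attained.

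For (iii), let $g(j):=\min\{k\mid\rho_k\le2^{-4^j}\}$. This function is computable, nondecreasing and unbounded. By Kleene's recursion theorem [18], there is a program $e$ that halts on input $j$ if and only if

$$2^e3^j\notin\{l_0,\dots,l_{g(j+1)}\}.$$

If $2^e3^j$ belonged to this list, it would belong to $\mathcal H$, and $e$ would halt on $j$, a contradiction. Thus $e$ halts on every $j$, and $2^e3^j=l_i$ for some $i>g(j+1)$.

Given a large $k$, choose $j$ with $g(j)\le k<g(j+1)$. The corresponding $i$ satisfies $s_i>k$, and so

$$\rho_k^{-1}\max_{s\ge k}e^{-\lambda|c^s|}\ge2^{4^j}\exp(-\lambda2^e3^j).$$

The right-hand side tends to infinity with $k$. ∎

## 3 A Family of Quadratic Problems and the Proximal Step

This section shows that the VPGM can be made to integrate a prescribed differential equation.

We take $H=0$. The objective space is a product $(\mathbb S^2)^M$ of spaces of symmetric $2\times2$ matrices, with the trace inner product, and $\mathcal K=(\mathbb S^2_+)^M$. Each factor $\mathbb S^2_+$ is isometric to the three-dimensional Lorentz cone. The set $C$ consists of the elements with one block equal to $ww^\top$, $\|w\|=1$, and all other blocks zero. We take $\zeta=(I,\dots,I)$. Thus $\delta_1=1$, and the maximum over $C$ in (2) is the largest eigenvalue among all blocks.

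Write $x=(\xi,y)\in\mathbb R\times\mathbb R^N$. Let $\mathcal L_1,\dots,\mathcal L_N$ be finite nonempty sets of rational linear forms on $\mathbb R^N$. The map $G$ has the blocks

$$G_{j,\ell}(x):=\begin{pmatrix}\xi^2&\xi\,\ell(y)\\ \xi\,\ell(y)&\ell(y)^2+y_j\end{pmatrix}\quad(1\le j\le N,\ \ell\in\mathcal L_j),\qquad G_0(x):=\phi(x)I, \tag{5}$$

where $\phi(x):=\xi^2+\sum_j(y_j+1)^2$. Since

$$w^\top G_{j,\ell}(x)w=(w_1\xi+w_2\ell(y))^2+w_2^2y_j,$$

the map $G$ is $\mathcal K$-convex. Because of the block $G_0$, its level sets are compact, and (3) fails for $\alpha>1/2$ unless $p(x,\alpha)=x$. Together with (4), this gives

$$0<\underline\alpha\le\alpha_k\le1/2. \tag{6}$$

Define

$$f_j(y):=\max_{\ell\in\mathcal L_j}\ell(y)^2,\qquad\Lambda(y):=\max_j\sqrt{f_j(y)},\qquad\chi(x):=\frac{\xi^2}{\Lambda(y)^4},$$

and $f:=(f_1,\dots,f_N)$. Note that $\Lambda$ is a seminorm. In this section, the constants in $\mathcal O(\cdot)$ depend only on the problem data.

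**Lemma 3.1** *There are $\delta\in(0,1/2]$ and $\kappa_1>0$ with the following property. Let $0<\alpha\le1$, and let $x=(\xi,y)$ satisfy*

$$\|y\|\le\delta,\qquad0<\xi\le\Lambda(y)^3. \tag{7}$$

*Then $x$ is not weakly efficient. Writing $\Lambda=\Lambda(y)$, $\chi=\chi(x)$ and $x^+=(\xi^+,y^+)=p(x,\alpha)$, we have:*

(i) *$y^+=y-hP$, where $\kappa_1\alpha\chi\le h\le\chi\le\Lambda^2$, $P\ge f(y)$ componentwise, and $P=f(y)+\mathcal O(\Lambda^3)$;*

(ii) *$0<\xi^+\le\min\{\xi,\Lambda(y^+)^3\}$ and $\kappa_1\alpha/2\le1/\chi(x^+)-1/\chi\le10$;*

(iii) *the optimal value $\theta$ of (2) satisfies $|\theta|\ge\kappa_1\alpha\chi\xi^2/2$.*

**Proof.** Since $\Lambda=\mathcal O(\delta)$, we may assume that $\Lambda$ is as small as needed. Call $S=(\xi\mu,P)\in\mathbb R\times\mathbb R^N$ *feasible* if $J_G(x)S\succeq\xi^2\zeta$. In the block $(j,\ell)$, the matrix $J_G(x)S-\xi^2\zeta$ is

$$\begin{pmatrix}\xi^2(2\mu-1)&\xi(\mu\ell(y)+\ell(P))\\ \xi(\mu\ell(y)+\ell(P))&2\ell(y)\ell(P)+P_j-\xi^2\end{pmatrix}.$$

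In the basis $(1/\xi,0)$, $(-\ell(y)/\xi,1)$, its positive semidefiniteness reads

$$\begin{pmatrix}2\mu-1&(1-\mu)\ell(y)+\ell(P)\\ (1-\mu)\ell(y)+\ell(P)&P_j-\xi^2-\ell(y)^2\end{pmatrix}\succeq0. \tag{8}$$

Hence every feasible vector satisfies $\mu\ge1/2$ and $P\ge f(y)$.

Let $\kappa:=1+4N\max_\ell\|\ell\|^2$, and consider $\mu=1$ and $P=f(y)+\kappa\Lambda^4(1,\dots,1)$. If $\kappa\Lambda^2\le1$, then $\|P\|^2\le4N\Lambda^4$. Thus $\xi^2+\ell(P)^2\le\kappa\Lambda^4$, and (8) holds. The condition for $G_0$ is $2\xi^2+2\sum_j(y_j+1)P_j\ge\xi^2$, which also holds. So a feasible vector exists. Its negative is a strict descent direction, and $x$ is not weakly efficient.

From now on, $S=(\xi\mu,P)$ is the feasible vector of least norm. Comparison with the vector just constructed, together with $P\ge f(y)\ge0$ and $\xi^2\le\Lambda^6$, gives

$$\|f(y)\|^2+\|P-f(y)\|^2\le\|P\|^2\le\|S\|^2\le\|f(y)\|^2+\mathcal O(\Lambda^6).$$

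Therefore $P=f(y)+\mathcal O(\Lambda^3)$, and $\kappa_1\Lambda^{-4}\le\|S\|^{-2}\le\Lambda^{-4}$ for some constant $\kappa_1>0$.

Choose $(j,\ell)$ with $|\ell(y)|=\Lambda$. The determinant in (8) yields

$$\big((1-\mu)\ell(y)+\ell(P)\big)^2\le(2\mu-1)\,\mathcal O(\Lambda^3).$$

If $\mu>2$, the left-hand side is at least $(\mu-1)^2\Lambda^2/4$, because $\ell(P)=\mathcal O(\Lambda^2)$, while $2\mu-1\le3(\mu-1)^2$. This is impossible for small $\Lambda$. Thus $1/2\le\mu\le2$.

By homogeneity and the minimality of $S$,

$$\lambda_{\min}(J_G(x)T)\le\xi^2\|T\|/\|S\|\qquad\text{for every }T,$$

with equality for nonnegative multiples of $S$. At $x'=x-T$, the objective of (2) equals $-\lambda_{\min}(J_G(x)T)+\|T\|^2/(2\alpha)$. It follows that

$$x^+=x-hS,\qquad h=\frac{\alpha\xi^2}{\|S\|^2},\qquad\theta=-\frac{\alpha\xi^4}{2\|S\|^2}.$$

This proves (i) and (iii).

Finally, $\xi^+=\xi(1-\mu h)$ and $\Lambda(y^+)=\Lambda(1+\mathcal O(h\Lambda))$. For small $\Lambda$, the ratio $\xi/\Lambda^3$ therefore stays positive and does not increase, and

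$$1-5h\le\chi(x^+)/\chi\le1-h/2.$$

The bounds on $h$ in (i) now give (ii). ∎

By (i), the component $y$ follows the field $-f$ up to a small relative error. We next show that this is enough to follow much more general fields.

A function on $\mathbb R^D$ is called *piecewise affine* if it is a difference of two maxima of finitely many rational affine functions. This class is closed under rational linear combinations, maxima and minima. A function is called *admissible* if it is a rational linear combination of products of two piecewise affine functions. Admissible functions are Lipschitz on bounded sets.

**Proposition 3.2** *Let $\mathcal Q\subset\mathbb R^D$ be a compact box. Let $V:\mathbb R^D\to\mathbb R^D$ have admissible components, and let $\gamma:\mathbb R^D\to\mathbb R$ be piecewise affine. Then there are a map $G$ of the form (5), a number $\delta$ as in Lemma 3.1, and a surjective rational linear map $Ry=(r(y),z(y))\in\mathbb R\times\mathbb R^D$ with the following property.*

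*Suppose that $r:=r(y)>0$ and $u:=z(y)/r\in\mathcal Q$. Then $r\le\Lambda(y)=\mathcal O(r)$. If, moreover, (7) holds and $0<\alpha\le1$, then $t:=hr$ is $\mathcal O(r^3)$, and the values $r^+,u^+$ at $y^+$ satisfy $r^+>0$ and*

$$(u^+,\log r^+)=(u,\log r)+t\,(V(u),\gamma(u))+\mathcal O(tr), \tag{9}$$

$$\|y^+-y\|=\mathcal O(tr),\qquad y_1-y_1^+\ge tr. \tag{10}$$

**Proof.** Let $\mathcal S$ be the rational linear span of the functions $u\mapsto\max_{\lambda\in\mathcal A}\lambda(u)^2$ on $\mathcal Q$, where $\mathcal A$ ranges over finite sets of rational affine functions. Clearly $1\in\mathcal S$.

Let $\Phi=\max_{\lambda\in\mathcal A}\lambda$, and choose an integer $\kappa$ such that every $\lambda+\kappa$ is nonnegative on $\mathcal Q$. Then $(\Phi+\kappa)^2$ and $(\Phi+\kappa+1)^2$ belong to $\mathcal S$. Hence so do $\Phi$ and $\Phi^2$. A sum of two such maxima is again such a maximum, so polarization shows that their product belongs to $\mathcal S$. Thus $\mathcal S$ contains every admissible function.

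The components $W_0,\dots,W_D$ of

$$W(u):=(\gamma(u),\,V(u)+\gamma(u)u)$$

are admissible. We can therefore write

$$-W_i(u)=\sum_{j\in\mathcal J_i}R_{ij}\max_{\lambda\in\mathcal A_j}\lambda(u)^2\qquad(u\in\mathcal Q),$$

with nonzero rational coefficients $R_{ij}$ and with nonempty sets $\mathcal J_0,\dots,\mathcal J_D$ that partition $\{2,\dots,N\}$. If necessary, the terms $1-1$ are added to make a sum nonempty. Put $R_{ij}=0$ for $j\notin\mathcal J_i$ and $\mathcal A_1=\{1\}$. The rows of $R$ are nonzero and have disjoint supports, so $R$ is surjective.

For each $\lambda(u)=\lambda_0+\langle\lambda',u\rangle$ in $\mathcal A_j$, put the form $\lambda_0r(y)+\langle\lambda',z(y)\rangle$ in $\mathcal L_j$. If $r>0$ and $u\in\mathcal Q$, this form has the value $r\lambda(u)$. Hence

$$f_1(y)=r^2,\qquad r\le\Lambda(y)=\mathcal O(r),\qquad Rf(y)=-r^2W(u).$$

Lemma 3.1(i) now gives $t=\mathcal O(r^3)$, the estimates (10), and

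$$r^+=r\big(1+t\gamma(u)+\mathcal O(tr)\big),\qquad z(y^+)=r\big(u+tV(u)+t\gamma(u)u+\mathcal O(tr)\big).$$

After decreasing $\delta$, we have $r^+\ge r/2$. Taking the quotient and the logarithm gives (9). ∎

## 4 Simulation of the Machine and Convergence Analysis

This section applies Proposition 3.2 to a differential equation that runs the machine of Lemma 2.2.

Number the situations of the machine by $1,\dots,\bar b$, where $\bar b=2^\nu n_q$. The variables are

$$u=(\omega,a,b,v)\in\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R^\nu.$$

Here $\omega$ is a clock, $a$ stores the state, $b$ stores the situation, and $-\log v_i$ stores the $i$-th counter.

Given finitely many disjoint compact rational boxes, a piecewise affine function can take prescribed rational values on them. It suffices to combine the functions $\max\{1-\kappa\operatorname{dist}_\infty(\cdot,\text{box}),0\}$ with a large integer $\kappa$. We choose piecewise affine functions $\mathsf B,\mathsf A,\mathsf D_1,\dots,\mathsf D_\nu$ as follows.

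- $\mathsf B(a,v)$ is the number of the situation $(q,Z)$ whenever $|a-q|\le1/4$, $v_i\in[9/10,6/5]$ for $i\in Z$, and $v_i\in[0,7/10]$ for $i\notin Z$.
- If $|b-\beta|\le1/4$ for some $\beta\in\{1,\dots,\bar b\}$, then $\mathsf A(b)$ is the next state in situation $\beta$, and $\mathsf D_i(b)$ is the increment $\Delta_i$.

Define the piecewise affine functions

$$g_\pm:=\max\{\pm\omega_2-\tfrac12,0\},\qquad\Gamma_i:=\max\{-g_-,\min\{g_-,\mathsf D_i(b)\}\},\qquad\gamma:=-2\sum_{i=1}^\nu\Gamma_i.$$

Fix an integer $\kappa_0$ with $(\bar b+1)e^{-3\kappa_0/5}\le1/8$, and consider the system

$$\begin{aligned}&\dot\omega_1=-\omega_2,\qquad\dot\omega_2=\omega_1,\\&\dot b=\kappa_0g_+\,(\mathsf B(a,v)-b),\qquad\dot a=\kappa_0g_-\,(\mathsf A(b)-a),\\&\dot v_i=-\Gamma_iv_i,\qquad\tfrac{d}{d\tau}\log r=\gamma.\end{aligned} \tag{11}$$

The equations for $u$ have the form $\dot u=V(u)$ with admissible components. Let $\mathcal Q:=[-\bar b-2,\bar b+2]^{\nu+4}$. For the rest of the construction, $G$, $R$ and $\delta$ are those of Proposition 3.2 for these data.

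Put

$$\iota(A):=\int_0^{2\pi}\max\{A\sin\tau-\tfrac12,0\}\,d\tau\qquad(A\ge0).$$

This function is $2$-Lipschitz, and $\iota(1)=\sqrt3-\pi/3$. Hence $3/5\le\iota(A)\le4/5$ for $|A-1|\le1/25$.

Fix a reference scale $r_0>0$. For $r>0$ and $v>0$, and with $\iota=\iota(\|\omega\|)$, define the *defect*

$$E(u,r;c):=\|\omega-(1,0)\|+\sum_{i=1}^\nu|\log v_i+\iota c_i|+\big|\log(r/r_0)+2\iota|c|\big|.$$

We say that $(u,r)$ *encodes* $(q,c)$ if

$$E(u,r;c)\le1/25,\qquad|a-q|\le1/4,\qquad0\le b\le\bar b+1.$$

In that case,

$$\tfrac12r_0e^{-2|c|}\le r\le2r_0e^{-2\iota|c|},\qquad v_i\ge\tfrac12e^{-\iota c_i}. \tag{12}$$

**Lemma 4.1** *Let a solution of (11) encode $(q^s,c^s)$ at time $0$. On $[0,2\pi]$, we have $\|u\|_\infty\le\bar b+1$, and $\log r$ changes by at most $2\nu$. At time $2\pi$, the solution encodes $(q^{s+1},c^{s+1})$ with the same defect and the same $\omega$. At that time, $a$ is within $1/8$ of $q^{s+1}$, and $b$ is within $1/8$ of $\{1,\dots,\bar b\}$.*

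**Proof.** We have $\omega_2(\tau)=A\sin(\tau+\vartheta)$ with $|A-1|\le1/25$ and $|\vartheta|\le1/20$. Thus $g_-=0$ on $[0,\pi]$ and $g_+=0$ on $[\pi,2\pi]$. Both functions are at most $1$, and both have integral $\iota=\iota(A)$ over $[0,2\pi]$.

On $[0,\pi]$, the variables $a,v,r$ are constant. If $c_i^s=0$, then $v_i\in[9/10,6/5]$. Otherwise, $0<v_i\le e^{1/25-3/5}<7/10$. Hence $\mathsf B(a,v)$ is the number $\beta$ of the current situation. The variable $b$ moves monotonically towards $\beta$, and

$$|b(\pi)-\beta|=e^{-\kappa_0\iota}|b(0)-\beta|\le1/8.$$

On $[\pi,2\pi]$, the variable $b$ is constant. Therefore $\mathsf A(b)=q^{s+1}$ and $\Gamma_i=\Delta_ig_-$, where $\Delta=c^{s+1}-c^s$. So $a$ moves monotonically to within $1/8$ of $q^{s+1}$. Each $\log v_i$ changes monotonically by $-\iota\Delta_i$, and $\log r$ changes monotonically by $-2\iota\sum_i\Delta_i$. Since $\omega(2\pi)=\omega(0)$, every term of the defect is preserved. The bounds along the way follow from these monotonicity properties. ∎

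The next result shows that the errors of the method never disrupt the computation. We write $u(y):=z(y)/r(y)$.

**Proposition 4.2** *There are a nonempty open set $\mathcal U$ and $\kappa_2>0$ with the following property. Let $x^0\in\mathcal U$ and $r_0:=r(y^0)$, and let $x^{k+1}=p(x^k,\alpha_k)$ with $\alpha_k\le1$ and $\inf_k\alpha_k>0$. Then every $x^k$ satisfies (7). Moreover, there are indices $0=k_0<k_1<\cdots$ such that $(u(y^{k_s}),r(y^{k_s}))$ encodes $(q^s,c^s)$ and*

$$y_1^{k_s}-y_1^{k_{s+1}}\ge\kappa_2\,r(y^{k_s}). \tag{13}$$

**Proof.** Let $u^*$ be given by $\omega=(1,0)$, $a=b=1$ and $v=(1,\dots,1)$. Choose $y^*$ with $Ry^*=(1,u^*)$. Define $\mathcal U$ by

$$0<r(y)<r_*,\qquad\|y\|<2\|y^*\|\,r(y),\qquad\|u(y)-u^*\|<\epsilon_*,\qquad0<\xi<r(y)^3.$$

This set is open and nonempty. Choose $\epsilon_*$ so small that every starting point in $\mathcal U$ encodes $(1,0)$ with defect at most $1/50$. The number $r_*$ is chosen below. The constants in $\mathcal O(\cdot)$ depend only on the problem data, and not on $s$, $x^0$ or the stepsizes.

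By Lemma 3.1(ii), the condition on $\xi$ in (7) persists as long as $\|y^k\|\le\delta$. During that time, $1/\chi(x^k)\le1/\chi(x^0)+10k$. Hence, by Lemma 3.1(i),

$$h_k\ge\frac{\kappa_1\inf_j\alpha_j}{1/\chi(x^0)+10k}. \tag{14}$$

*One period.* Suppose that $x^{k_s}$ satisfies (7), that $\|y^{k_s}\|\le\delta/2$, and that it encodes $(q^s,c^s)$. Put $\bar r:=r(y^{k_s})$, so that $\bar r\le2r_*$. Let $(\hat u,\hat r)$ be the solution of (11) starting from $(u(y^{k_s}),\bar r)$. For $k\ge k_s$, let $t_k=h_kr(y^k)$ and $\tau_k=\sum_{k_s\le i<k}t_i$. While $\tau_k\le2\pi$, put

$$\mathsf e_k:=\big\|\big(u(y^k),\log r(y^k)\big)-\big(\hat u(\tau_k),\log\hat r(\tau_k)\big)\big\|.$$

Suppose that $\mathsf e_k\le1$ and $\|y^k\|\le\delta$. By Lemma 4.1, $u(y^k)\in\mathcal Q$, and $r(y^k)/\bar r$ lies between two positive constants. So Proposition 3.2 applies. Since $(V,\gamma)$ is Lipschitz on $\mathcal Q$ and $t_k=\mathcal O(\bar r^3)$, we obtain, if $\tau_{k+1}\le2\pi$,

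$$\mathsf e_{k+1}\le(1+\mathcal O(t_k))\,\mathsf e_k+\mathcal O(t_k\bar r),\qquad\|y^{k+1}-y^k\|=\mathcal O(t_k\bar r).$$

For small $r_*$, induction and the discrete Gronwall inequality therefore give

$$\mathsf e_k=\mathcal O(\bar r)\le1,\qquad\|y^k-y^{k_s}\|=\mathcal O(\bar r)\le\delta/2\qquad\text{whenever }\tau_k\le2\pi. \tag{15}$$

The right-hand side of (14) is not summable, so $\tau_k$ eventually exceeds $2\pi$. Let $k_{s+1}$ be the last index with $\tau_k\le2\pi$. Then $2\pi-\tau_{k_{s+1}}=\mathcal O(\bar r^3)$. In particular, $k_{s+1}>k_s$, and (10) gives (13). Moreover, the value of $(u,\log r)$ at $k_{s+1}$ is within $\mathcal O(\bar r)$ of $(\hat u(2\pi),\log\hat r(2\pi))$.

*The new defect.* By Lemma 4.1, the conditions on $a$ and $b$ for encoding $(q^{s+1},c^{s+1})$ hold at $k_{s+1}$ if $r_*$ is small. Let $\iota$ be the value associated with the clock at $k_s$. By (12),

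$$\bar r\le2r_0e^{-2\iota|c^s|},\qquad\hat v_i(2\pi)\ge\tfrac12e^{-\iota(|c^s|+1)}.$$

An error $\mathcal O(\bar r)$ in $v_i$ thus leaves it positive and changes $\log v_i$ by $\mathcal O(r_0e^{-\iota|c^s|})$. The errors in $\omega$ and $\log r$ change the defect by

$$\mathcal O\big(\bar r(1+|c^{s+1}|)\big)=\mathcal O\big(r_0e^{-\iota|c^s|}\big).$$

Let $E_s$ be the defect at $k_s$. Using $\iota\ge3/5$ and (15), we find a constant $\kappa_3$ such that

$$E_{s+1}\le E_s+\kappa_3r_0e^{-3|c^s|/5},\qquad\|y^{k_{s+1}}\|\le\|y^{k_s}\|+\kappa_3r_0e^{-3|c^s|/5}. \tag{16}$$

*All periods.* Since no configuration is repeated,

$$\sum_{s\ge0}e^{-3|c^s|/5}\le\Sigma:=n_q(1-e^{-3/5})^{-\nu}.$$

Decrease $r_*$ so that $\kappa_3r_*\Sigma\le1/50$ and $(2\|y^*\|+\kappa_3\Sigma)r_*\le\delta/2$. Then (16) keeps $E_s\le1/25$ and $\|y^{k_s}\|\le\delta/2$. The proposition follows by induction on $s$. ∎

We can now prove the main result.

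**Theorem 4.3** *There are integers $n,M$, a map $G:\mathbb R^n\to(\mathbb S^2)^M$ and a nonempty open set $\mathcal U\subset\mathbb R^n$ with the following properties. The map $G$ is convex with respect to $\mathcal K=(\mathbb S^2_+)^M$, has compact level sets, and its entries are rational polynomials of degree at most two. Take $H=0$, and $C,\zeta$ as in Section 3. For every $x^0\in\mathcal U$, $\sigma>0$ and $\eta\in(0,1)$, the VPGM generates an infinite sequence converging to a weakly efficient solution $\bar x$, and the following statements hold:*

(i) *if $x^0,\sigma,\eta$ are rational, then the halting problem can be decided from arbitrarily accurate approximations of $\bar x$, or of $G(\bar x)$; in particular, neither point is computable;*

(ii) *for every computable rate $\{\rho_k\}$,*

$$\lim_{k\to\infty}\frac{\|x^k-\bar x\|}{\rho_k}=\lim_{k\to\infty}\frac{\|G(x^k)-G(\bar x)\|}{\rho_k}=\infty;$$

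(iii) *for every computable rate $\{\rho_k\}$,*

$$\limsup_{k\to\infty}\frac{k^2\min_{j\le k}|\theta_j|}{\rho_k}=\infty.$$

**Proof.** Take the map $G$ constructed above and the set $\mathcal U$ of Proposition 4.2, which applies by (6). By Lemma 3.1, the method never stops, and every coordinate of $x^k$ is nonincreasing and bounded. Thus $x^k\to\bar x=(\bar\xi,\bar y)$. Lemma 3.1(ii) gives $\chi(x^k)\to0$, so $\bar\xi=0$. The entry $\xi^2$ of $G$ is minimal there, and hence $\bar x$ is weakly efficient.

Since $\|y^k\|\le1/2$, every term of $\phi(x^k)$ is nonincreasing, and $\phi(x^k)-\phi(\bar x)\ge y_1^k-\bar y_1$. For $s\ge k$, we have $k_s\ge k$. Therefore (12) and (13) give

$$\min\{\|x^k-\bar x\|,\ \phi(x^k)-\phi(\bar x)\}\ge y_1^k-\bar y_1\ge\kappa_*e^{-2|c^s|}\qquad(s\ge k), \tag{17}$$

where $\kappa_*$ is any rational number in $(0,\kappa_2r_0/2]$.

(i) The number $\phi(\bar x)$ is an entry of $G(\bar x)$ and a rational polynomial in $\bar x$. It can thus be approximated from either point. The iterates can be computed exactly. Given $l\in\mathbb N$, we can therefore search for an index $k$ such that

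$$\phi(x^k)-\phi(\bar x)<\kappa_*e^{-2l}.$$

By (17), $|c^s|>l$ for all $s\ge k$. By Lemma 2.2(ii), $l\in\mathcal H$ if and only if the configuration $(1,(l,0,\dots,0))$ occurs before time $k$. This is decided by running the machine for $k$ steps.

(ii) This follows from (17) and Lemma 2.2(iii) with $\lambda=2$.

(iii) By Lemma 3.1(ii), the quantity $\chi\xi^2=\chi^2\Lambda^4$ is nonincreasing along the sequence. Lemma 3.1(iii) then yields

$$\min_{j\le k}|\theta_j|\ge\frac{\kappa_1\underline\alpha}2\cdot\frac{\Lambda(y^k)^4}{(1/\chi(x^0)+10k)^2}.$$

At $k=k_s$, we have $\Lambda(y^k)\ge r(y^k)\ge\frac12r_0e^{-2|c^s|}$. So, for some $\kappa_4>0$,

$$k_s^2\min_{j\le k_s}|\theta_j|\ge\kappa_4e^{-8|c^s|}\qquad(s\ge1).$$

For each $k\ge1$, choose $s\ge k$ maximizing $e^{-8|c^s|}$. Since $\rho_{k_s}\le\rho_k$, Lemma 2.2(iii) with $\lambda=8$ completes the proof. ∎

We close the section with the matching positive statements. Their proofs are standard; compare [15, Theorem 3.2] for (i) and [13] for (iii).

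**Proposition 4.4** *Consider the general problem (1). Assume that the VPGM generates an infinite sequence and that $\Omega\ne\emptyset$, and let $\bar x$ be its limit.*

(i) *If $J_G$ is Lipschitz continuous, then $\min_{j\le k}|\theta_j|=o(k^{-2})$. Thus $|\theta_k|\le\varepsilon$ is reached in $o(\varepsilon^{-1/2})$ iterations.*

(ii) *If $G,H,C,\zeta$ are semialgebraic over $\mathbb Q$ and $x^0,\sigma,\eta$ are rational, then $\bar x$ is computable with an oracle for the halting problem.*

(iii) *If, in addition to the assumptions in (ii), $m=1$, then $\bar x$ is computable, and $\|x^k-\bar x\|\le\rho_k$ for some computable rate.*

**Proof.** (i) Let $x\in\Omega$. Summing the first inequality of Lemma 2.1 gives

$$\sum_{j>k}|\theta_j|\le\langle F(x^{k+1})-F(x),w\rangle\qquad(w\in C).$$

Insert this in the second inequality, use (4), and sum over $k$. We obtain

$$2\underline\alpha\sum_jj|\theta_j|\le\|x^0-x\|^2.$$

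Hence $\sum_{k/2\le j\le k}j|\theta_j|\to0$, which proves the claim.

(ii) For given $j$ and $k$, the oracle decides whether some $k'>k$ satisfies $\|x^{k'}-x^k\|>2^{-j}$. Search for a $k$ for which the answer is negative. Then $\|x^k-\bar x\|\le2^{-j}$.

(iii) Let $X^*$ be the set of minimizers. By Lemma 2.1, the distance from $x^k$ to each point of $X^*$ is nonincreasing. Therefore

$$\|x^k-\bar x\|\le2\operatorname{dist}(x^k,X^*),$$

and the right-hand side decreases to zero. It can be computed exactly by [22]. Rounding it upwards to a positive multiple of $2^{-k}$ gives a computable rate. ∎

## 5 Concluding Remarks

The convergence theorem of [3] cannot be supplemented by a computable rate, or by a computable stopping rule that certifies closeness to the limit. This is so even for one rational quadratic problem and one rational starting point. Its $\mathcal O(1/\varepsilon)$ bound improves to $o(\varepsilon^{-1/2})$ for Lipschitz Jacobians, and Theorem 4.3(iii) excludes any further computable gain.

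These lower bounds are consistent with the known rates for merit functions. In the example, every point of the hyperplane $\xi=0$ is weakly efficient, and the iterates approach this hyperplane at the rate $\mathcal O(k^{-1/2})$. What cannot be predicted is how far they will still travel along it, and how much the objective will still improve. The limit is not efficient, since decreasing $y_1$ slightly improves two blocks of $G$ and leaves the others unchanged.

The proofs use the line-search only through a positive lower bound on the stepsizes, the upper bound $1$, and, for Theorem 4.3(i), the computability of the iterates. They therefore also apply to the vector steepest descent method of [12], with Armijo backtracking from the unit step and rational parameters. Placing the blocks of $G$ on the diagonal of one matrix gives the same conclusions for the semidefinite order.

The dimensions $n$ and $M$ depend on the machine, and we have not tried to minimize them. Our construction uses the curvature of the Lorentz cone, and does not settle the corresponding question for polyhedral cones.
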